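\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
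\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{A Stochastic Second Welfare Theorem for Non-Tâtonnement Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the common density processes of Dognini (2025), an auctioneer repeatedly draws a price at which trade is possible, and households carry out random fractions of their desired trades. I determine which sets of final allocations have positive probability. Let preferences be smooth with nonzero curvature and interior demand, let the endowment be inefficient with a compact set of weak Pareto improvements, and let the densities of prices and speeds be positive and locally Lipschitz. Suppose that there are two goods or two households, or else that utilities are analytic and the Slutsky matrices satisfy an explicit generic condition at one point of the contract set. Then the distribution of the final allocation is equivalent to surface measure on the contract set. That is, trade ends in a given set of individually rational Pareto optima with positive probability if, and only if, this set has positive measure. The proof uses the fact that the gains from trade are of second order in the dispersion of the marginal rates of substitution.
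\end{abstract}

\section{Introduction}\label{sec1}

\textsc{the outcome of barter} is, in the theory of Edgeworth (1881), indeterminate. Households that keep trading may exhaust the gains from trade, but where they stop depends on the terms at which they traded along the way. The theory thus predicts only the \textit{contract set}, formed by the Pareto optima that no household ranks below its endowment. With $H$ households, this set has dimension $H-1$.

Dognini (2025) proposes to replace this set by a probability distribution. In his \textit{common density processes}, an auctioneer draws a price from a fixed density, restricted to the prices at which trade is currently possible. Each household then moves toward its demand at that price, by a fraction drawn from a second fixed density subject to feasibility, and the procedure is repeated. He simulates the resulting terminal distribution in the Edgeworth box and argues that it provides confidence regions for the outcome of trade. He leaves open how these processes relate to the Second Welfare Theorem and to the accessibility of Pareto optima.

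This paper addresses that question by identifying the null sets of the terminal distribution. Under the regularity conditions of Section \ref{sec2}, which include positive and locally Lipschitz densities, Theorem \ref{thmMain} states that
\begin{equation}\label{eqIntro}
\PP\Bigl(\lim_{t\to\infty}\omega_t\in E\Bigr)>0\iff E\text{ has positive $(H-1)$-dimensional measure}
\end{equation}
for every Borel subset $E$ of the contract set. It holds for smooth utilities when there are two goods and any number of households, or two households and any number of goods. With at least three of each, it holds for analytic utilities that are \textit{diverse}, a generic algebraic condition on the Slutsky matrices that has to be checked at only one optimum. Cobb--Douglas economies, for instance, are diverse for almost all exponents.

The implication from right to left in (\ref{eqIntro}) is a stochastic Second Welfare Theorem. Every non-negligible set of individually rational optima is attained with positive probability by voluntary trade at common prices, without transfers and without adapting the auctioneer to the target. The other implication says that the outcome has a density. Together they show that the choice of the common densities can change how likely a set of outcomes is, but not whether it is possible.

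Neither implication follows merely because each draw has a positive density. The process almost surely never reaches the contract set. Its limit results from infinitely many shrinking steps, whose laws depend on the current allocation ever more sensitively as the set of trade-compatible prices collapses. A limit of this kind can be singular even when it has full support, since a slight bias at every scale suffices to distort the frequencies of its digits.

What rules this out is a difference of orders. Let $r$ be the dispersion of the households' marginal rates of substitution. A disturbance of size $\delta$ to the early trades has little effect on the auctioneer's draws as long as $r$ is much larger than $\delta$. The utility that remains to be distributed, however, is only of order $r^2$. There is therefore a range
\begin{equation}\label{eqWindow}
\delta\ll r\ll\sqrt{\delta}
\end{equation}
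in which the draws have not yet reacted to the disturbance, but it is already too late to undo its effect on utilities. Hence the smooth randomness of the early trades survives in the limit.

\subsection{Related literature}

The convergence of deterministic non-tâtonnement processes to Pareto optima was studied by Uzawa (1962), Hahn (1962) and Smale (1976). Which optima can be reached is the subject of the literature on accessibility and neutrality, including Champsaur (1976), Schecter (1977), Cornet (1983) and Bottazzi (1994). More recently, Cassese and Pin (2018) obtain a version of the Second Welfare Theorem for trade on networks. In these works the path, or a parameter of the process, is selected as a function of the target. Lemma \ref{lemAccess} below is in their spirit. By itself, it concerns only the support of the terminal distribution and gives neither implication in (\ref{eqIntro}).

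On the stochastic side, Hurwicz, Radner and Reiter (1975) prove convergence to optimality for a random bidding process that does not use prices. The closest work is Dognini (2025), from which I take the model. His Theorem 18 proves almost sure convergence to an optimum for two households and two goods, when utilities are attractive in his sense and trade occurs at maximum speed. I know of no earlier result that establishes a density for the limit of these processes, even in the Edgeworth box.

Several tools come from other fields. In suitable coordinates, the process is an iteration of random maps with place-dependent probabilities (Barnsley et al.\ 1988). These coordinates use the familiar parametrization of a strongly convex multiobjective problem by weights (e.g., Hamada et al.\ 2020). The bounds on a single draw use a Remez-type inequality for analytic families (cf.\ Roytwarf and Yomdin 1997). Proving that a law has a density by comparing it, at each scale, with a simpler law is the method of Fournier and Printems (2010) and Debussche and Romito (2014). Finally, the local estimate in Proposition \ref{propLocal} is modeled on a criterion of Bennewitz and Lewis (2004) for harmonic measure.

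\subsection{Outline of the paper}

Section \ref{sec2} describes the economy and the process. Section \ref{sec3} parametrizes trades by weights and shows that the terminal distribution exists. Section \ref{sec4} studies trade near an optimum and defines diversity. Section \ref{sec5} derives the main theorem, and Section \ref{sec6} discusses its limits. The proofs are collected in the \hyperref[appx]{Appendix}.

\section{Common density processes}\label{sec2}

There are $H\geq2$ households and $L\geq2$ goods, and I write
\[
d=L-1,\qquad n=H-1,\qquad k=\min\{d,n\}.
\]
Each utility function $u^h$ is continuous on $\R^L_+$. On $\R^L_{++}$ it is smooth and strictly quasi-concave, its gradient is strictly positive, and its Hessian is negative definite on the hyperplane orthogonal to the gradient. The Walrasian demand $x^h(p,w)$ is assumed to lie in $\R^L_{++}$ for all positive prices and wealth. It is then smooth, and it is analytic if $u^h$ is.

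Fix an endowment $\omega_0\in\R^{HL}_{++}$. Let $\cX$ be the set of strictly positive allocations with the same aggregate resources, and let $\cG\subset\cX$ be the set of Pareto optima. For $\omega\in\cX$, put
\[
\cD(\omega)=\{\omega'\in\cX\mid u^h(\omega'^h)\geq u^h(\omega^h),\ 1\leq h\leq H\}.
\]
I write $\cD=\cD(\omega_0)$. The \textit{contract set} is $\cC=\cD\cap\cG$.

Prices are normalized as $(q,1)$, with $q\in\R^d_{++}$. Let $q^h(\omega)$ be the vector of marginal rates of substitution of household $h$, so that $\nabla u^h(\omega^h)$ is proportional to $(q^h(\omega),1)$. Define
\[
U(\omega)=(u^h(\omega^h))_{h\leq n},\qquad y(\omega)=(q^h(\omega)-q^H(\omega))_{h\leq n},\qquad r(\omega)=|y(\omega)|.
\]
An allocation is optimal exactly when its \textit{dispersion} $r(\omega)$ is zero. The \textit{Slutsky matrix} $K_h(\omega)$ is minus the derivative in $q$ of the first $d$ coordinates of the Hicksian demand, taken at the price $q^h(\omega)$ and the utility level $u^h(\omega^h)$. It is symmetric and positive definite.

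The desired trade of household $h$ is $z^h(q,\omega)=x^h((q,1),(q,1)\cdot\omega^h)-\omega^h$, and $\bar z^h$ denotes its first $d$ coordinates. The sets of \textit{relative trade speeds} and of \textit{trade-compatible prices} are
\begin{align*}
\cS(\omega,q)&=\Bigl\{s\in[0,1]^H\Bigm|\sum_h s_hz^h(q,\omega)=0,\ s_hz^h(q,\omega)\neq0\text{ for some }h\Bigr\},\\
\cT(\omega)&=\{q\in\R^d_{++}\mid\cS(\omega,q)\neq\emptyset\}.
\end{align*}

\begin{definition}[Dognini 2025]\label{defProcess}
The \textit{common density process} with densities $\psi_q$ on $\R^d_{++}$ and $\psi_s$ on $[0,1]^H$ is the following Markov chain $\{\omega_t\}_{t\geq0}$. At a non-optimal allocation $\omega$, a price $q$ is drawn from $\cT(\omega)$ with density proportional to $\psi_q$. Speeds $s$ are then drawn from $\cS(\omega,q)$ with density proportional to $\psi_s$, and each household moves to $\omega^h+s_hz^h(q,\omega)$. Optima are absorbing.
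\end{definition}

Each density is taken with respect to the Hausdorff measure of the dimension of the set in question.\footnote{Dognini (2025, Definition 10) writes these laws as limits of ratios of integrals over $\eps$-neighborhoods, and assumes that the limits exist. Hausdorff measure is what such limits compute on closed rectifiable sets (Federer 1969, Theorem 3.2.39). Proposition \ref{propLaw} shows that the draws are well defined.} The next assumption is in force throughout the paper.

\begin{assumption}\label{ass}
(a) $\omega_0$ is not optimal and $\cD$ is compact. (b) $\psi_q$ and $\psi_s$ are strictly positive and locally Lipschitz. (c) Either $\min\{H,L\}=2$, or all utility functions are real analytic on $\R^L_{++}$.
\end{assumption}

Compactness of $\cD$ is automatic when the indifference hypersurfaces are closed in $\R^L$. The letters $c$, $C$ and $\alpha$ denote positive constants, which may change from line to line and never depend on the current allocation. I write $f\asymp g$ for $cg\leq f\leq Cg$, $|E|$ for the Lebesgue measure of a set, and $\PP_\omega$ for the law of the process started at $\omega$.

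\begin{lemma}\label{lemGeometry}
(i) The contract set is connected and $U$ is injective on it. Near each of its points, $(U,y)$ is a smooth system of coordinates on $\cX$, which is analytic if utilities are.

(ii) If $\omega\in\cD$ and $\omega'\in\cD(\omega)$, then $|\omega'-\omega|\leq Cr(\omega)$ and $u^h(\omega'^h)-u^h(\omega^h)\leq Cr(\omega)^2$ for all $h$.
\end{lemma}

By (i), the contract set can be identified with $U(\cC)\subset\R^n$, and its surface measure has the same null sets as Lebesgue measure there. Part (ii) is the difference of orders behind (\ref{eqWindow}).

\section{Trade weights}\label{sec3}

The set $\cT(\omega)$ need not be convex, and even its dimension varies with $\omega$. This section replaces the pair $(q,s)$ by a single vector of $H$ weights, on which the trade depends smoothly.

\begin{lemma}\label{lemWeights}
There are smooth positive functions $\mu_h(q,\omega)$, with $\mu_h(q^h(\omega),\omega)=1$, that have the following properties. Let $Z(q,\omega)$ be the $d\times H$ matrix with columns $\mu_h\bar z^h$, and let $\omega\in\cD$ and $a\in\R^H_+\setminus\{0\}$.
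\begin{itemize}
\item[(i)] The equation $Z(q,\omega)a=0$ has exactly one solution $q=q(a,\omega)$. This solution extends smoothly to a neighborhood of its domain. If utilities are analytic, so are $\mu_h$ and $q(\cdot,\cdot)$.
\item[(ii)] $D_aq=B^{-1}Z$, where $B$ is symmetric with all eigenvalues $\asymp|a|$.
\item[(iii)] At $q=q(a,\omega)$, we have $|z^h|\asymp|\bar z^h|\asymp|q-q^h(\omega)|$ and $\max_h|q-q^h(\omega)|\asymp r(\omega)$.
\item[(iv)] At the same price, $u^h(\omega^h+s_hz^h)-u^h(\omega^h)\asymp s_h|q-q^h(\omega)|^2$ for $s_h\in[0,1]$.
\end{itemize}
\end{lemma}

A vector of \textit{weights} $a$ thus determines a price, speeds $s_h=a_h\mu_h(q(a,\omega),\omega)$, and a new allocation
\[
F_a(\omega)=\bigl(\omega^h+s_hz^h(q(a,\omega),\omega)\bigr)_{h\leq H}.
\]
Let $F_0$ be the identity and $\Delta$ the unit simplex in $\R^H$. Since $q(\cdot,\omega)$ is homogeneous of degree zero, $F_{\sigma\lambda}(\omega)$ is smooth in $(\sigma,\lambda,\omega)$ for $\sigma\geq0$ and $\lambda\in\Delta$.

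I call $a\neq0$ \textit{admissible} at $\omega$, and write $a\in\cA(\omega)$, if all its speeds are at most one. Notice that $(0,c]^H\subset\cA(\omega)\subset[0,C]^H$. A sequence of weights is admissible if each term is admissible at the allocation produced by the preceding ones. Every draw $(q,s)$ comes from exactly one admissible $a$, so the process can be written as $\omega_t=F_{a_t}(\omega_{t-1})$.

\begin{proposition}\label{propLaw}
From every $\omega\in\cD\setminus\cC$, the process is well defined and almost surely never reaches $\cC$. For each $m\geq1$, there are $c,C,\alpha>0$, independent of $\omega$, such that
\[
c|E|^{1/\alpha}\leq\PP_\omega((a_1,\ldots,a_m)\in E)\leq C|E|^\alpha
\]
for every Borel set $E$ of sequences admissible at $\omega$.
\end{proposition}

These bounds do not deteriorate when $\cT(\omega)$ becomes small or thin. A first use of them is to show that there is a terminal distribution to study.

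\begin{proposition}\label{propConvergence}
There is $\theta\in(0,1)$ such that $\EE_\omega\, r(\omega_t)\leq C\theta^tr(\omega)$ for all $\omega\in\cD$ and $t\geq0$. Almost surely, $\omega_t$ converges to a point $\omega_\infty\in\cC$.
\end{proposition}

The \textit{terminal distribution} $\nu_\omega$ is the law of $U(\omega_\infty)\in\R^n$ under $\PP_\omega$. The next result says that an optimum can be approached while every household is still short of its target utility.

\begin{lemma}\label{lemAccess}
Suppose that every household strictly prefers $\omega_*\in\cC$ to $\omega_0$, and let $\eta>0$. With positive probability under $\PP_{\omega_0}$, there is a time $t$ at which $r(\omega_t)<\eta$ and every household strictly prefers $\omega_*$ to $\omega_t$.
\end{lemma}

At such a time, $U(\omega_*)$ is within $Cr(\omega_t)^2$ of $U(\omega_t)$. This is the scale of the uncertainty that remains.

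\section{Trade near a Pareto optimum}\label{sec4}

Fix an optimum, with Slutsky matrices $K_h$ and marginal utilities $\beta_h$ of good $L$. Write $|x|_h^2=x\cdot K_hx$, and consider the Euclidean space
\[
V=\Bigl\{\xi\in(\R^d)^H\Bigm|\sum_hK_h\xi^h=0\Bigr\},\qquad\|\xi\|^2=\sum_h|\xi^h|_h^2.
\]
Its elements represent small deviations of the marginal rates of substitution from the market-clearing price. I identify $\xi\in V$ with $y=(\xi^h-\xi^H)_{h\leq n}$; this is a linear isomorphism. For weights $a$, define
\begin{align*}
\hat q(a,\xi)&=\Bigl(\sum_ha_hK_h\Bigr)^{-1}\sum_ha_hK_h\xi^h,&(R(a)\xi)^h&=a_h(\xi^h-\hat q),\\
G^h(a,\xi)&=\beta_h\bigl(a_h-\tfrac12a_h^2\bigr)|\xi^h-\hat q|_h^2,&w^h(a,\xi)&=a_h\,\hat q\cdot K_h(\hat q-\xi^h),
\end{align*}
and let $A(a)=I-R(a)$ and $G=(G^h)_{h\leq n}$.

\begin{lemma}\label{lemLinear}
(i) Near any point of $\cC$, and uniformly for bounded $a$,
\[
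F_a(U,y)=\bigl(U+G(a,y)+O(|y|^3),\ A(a)y+O(|y|^2)\bigr),
\]
where $G$ and $A$ are computed at the optimum with coordinates $(U,0)$.

(ii) $R(a)$ is self-adjoint on $V$, and $\|A(a)\|\leq1$ for $a\in[0,2]^H$.

(iii) For every $h$,
\[
\beta_h^{-1}G^h(a,\xi)+\tfrac12|(A(a)\xi)^h|_h^2-\tfrac12|\xi^h|_h^2=w^h(a,\xi).
\]
If $\xi\neq0$, the vectors $w(a,\xi)$, $a\in\R^H_{++}$, span the hyperplane $\{w\in\R^H\mid\sum_hw^h=0\}$.
\end{lemma}

To second order, $\frac12|\xi^h|_h^2$ is what household $h$ would gain, in units of good $L$, by moving straight to the Walrasian equilibrium. Hence $w^h$ is the wealth transfer implicit in trading first at a disequilibrium price. Part (iii) says that these implicit transfers span all the lump-sum transfers available to the planner of the classical Second Welfare Theorem.

The argument sketched around (\ref{eqWindow}) requires nearby allocations to induce nearby laws for the weights. This is delicate where the desired trades come close to spanning fewer than $k$ dimensions. Let $\Gamma_\kappa(Z)$ be the square root of the sum of the squared $\kappa\times\kappa$ minors of a matrix $Z$. The \textit{thickness} of a non-optimal allocation is
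\[
\tau(\omega)=r(\omega)^{-k}\max_{\lambda\in\Delta}\Gamma_k\bigl(Z(q(\lambda,\omega),\omega)\bigr).
\]
By Lemma \ref{lemWeights}(iii), $\tau\leq C$, and also $\tau\geq c$ if $k=1$. Likewise, I call $\xi\in V$ \textit{thick} if the vectors $K_h(\xi^h-\hat q(\lambda,\xi))$, $h\leq H$, have rank $k$ for some $\lambda\in\Delta$. Let $Q_\omega$ be the law of $a_1$ under $\PP_\omega$.

\begin{lemma}\label{lemContinuity}
Let $\omega,\omega'\in\cD\setminus\cC$ and $\eps>0$. If $\tau(\omega)\geq\eps$ and $|\omega'-\omega|\leq\eps^4r(\omega)$, then $Q_\omega$ and $Q_{\omega'}$ are within $C\eps^{1/3}$ in total variation.
\end{lemma}

The following condition keeps the thickness from degenerating along the process.

\begin{definition}\label{defDiverse}
An optimum is \textit{diverse} if $\min\{H,L\}=2$, or if $K_1^{-1}K_2$ has $d$ distinct eigenvalues and the matrices $K_1^{-1}K_h$, $h\leq H$, generate the algebra of all real $d\times d$ matrices. The economy is \textit{diverse} if $\cC$ contains a diverse optimum.
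\end{definition}

Households may be numbered in any order. The condition holds, for example, if $K_1^{-1}K_2$ has distinct eigenvalues and $K_1^{-1}K_3$ has no zero entry in the corresponding eigenbasis. It thus holds on an open dense set of tuples of positive definite matrices, and three households suffice to ensure it.

\begin{example}\label{exCD}
Let $H,L\geq3$ and $u^h(x)=\prod_ix_i^{b^h_i}$, with positive exponents that sum to one. At an optimum with price $q$, the matrix $K_h^{-1}$ is a positive multiple of $\operatorname{diag}(q)B_h\operatorname{diag}(q)$, where
\[
B_h=\operatorname{diag}(1/b^h_1,\ldots,1/b^h_d)+(1/b^h_L)\mathbf{1}\mathbf{1}^T.
\]
Diversity is therefore a condition on the matrices $B_1B_h^{-1}$, and it is unaffected by rescaling each $B_h$. It can fail only on an algebraic set of values of the parameters $1/b^h_i$. This set is proper, as one sees from $B_1=I$, $B_2=\operatorname{diag}(1,\ldots,d)$ and $B_3=I+\mathbf{1}\mathbf{1}^T$. Hence, for almost all exponents, the economy is diverse whatever the endowment.
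\end{example}

\begin{lemma}\label{lemThick}
Let $\omega_*\in\cC$ be diverse.

(i) At $\omega_*$, every nonzero $\xi\in V$ is sent to a thick vector by some product $A(a_m)\cdots A(a_1)$, with $m\geq0$ and $a_i\in(0,1)^H$.

(ii) For all $\omega\in\cD\setminus\cC$ near $\omega_*$, all $t\geq0$ and all $\eps>0$, we have $\PP_\omega(\tau(\omega_t)<\eps\tau(\omega))\leq C\eps^\alpha$, with constants independent of $t$.
\end{lemma}

\section{The Stochastic Second Welfare Theorem}\label{sec5}

This section first obtains an estimate on the terminal distribution of a process that starts close to an optimum, and then makes it global. Let $\tilde\omega_j\in\cD\setminus\cC$ be a sequence of starting points that converges to $\omega_*\in\cC$, and write $r_j=r(\tilde\omega_j)$. Derivatives are taken in the coordinates $(U,y)$.

The first lemma uses the implicit transfers to spread utilities in all $n$ directions with a few trades. It then uses one nearly Walrasian trade to reduce the dispersion.

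\begin{lemma}\label{lemSteering}
Suppose that $y(\tilde\omega_j)/r_j$ converges. There are an integer $m$, a cube $\Xi\subset\R^n$ and a number $M\geq1$ with the following property. For every $\eps>0$, there are $\tau_0>0$, a closed ball $\Pi\subset\R^{mH-n}$ and a smooth embedding $(v,\pi)\mapsto(a_1,\ldots,a_m)$ of $\Xi\times\Pi$ into $(0,1)^{mH}$ such that, for all large $j$, these sequences are admissible at $\tilde\omega_j$ and each map
\[
\Phi=\Phi_{j,\pi}:\Xi\to\cD,\qquad v\mapsto F_{a_m}\circ\cdots\circ F_{a_1}(\tilde\omega_j),
\]
satisfies:
\begin{itemize}
\item[(S1)] $|D\Phi|+|D^2\Phi|\leq Mr_j$, $\ |D(U\circ\Phi)|+|D^2(U\circ\Phi)|\leq Mr_j^2$, and $|(D(U\circ\Phi))^{-1}|\leq Mr_j^{-2}$;
\item[(S2)] $0<r\circ\Phi\leq\eps r_j$;
\item[(S3)] $\tau\circ\Phi\geq\tau_0$, provided that $\omega_*$ is diverse.
\end{itemize}
\end{lemma}

The second lemma shows that the infinitely many subsequent trades cannot concentrate this spread on a small set. Its proof is where (\ref{eqWindow}) is used.

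\begin{lemma}\label{lemSmoothing}
Let $\omega_*$ be diverse and $M\geq1$. There is $\eps>0$ with the following property. Let smooth maps $\Phi_j:\Xi\to\cD$ converge uniformly to $\omega_*$ and satisfy (S1)--(S3) for some $\tau_0>0$. If Borel sets $E_j\subset\R^n$ satisfy $|E_j|/r_j^{2n}\to0$, then
\[
\limsup_{j\to\infty}\frac{1}{|\Xi|}\int_\Xi\nu_{\Phi_j(v)}(E_j)\,dv\leq\frac12.
\]
\end{lemma}

By Proposition \ref{propLaw}, the auctioneer makes the trades of Lemma \ref{lemSteering} with a probability that is bounded away from zero. This gives the local estimate.

\begin{proposition}\label{propLocal}
We have $\liminf_j\nu_{\tilde\omega_j}(E_j)<1$ in each of the following cases:
\begin{itemize}
\item[(a)] all the sets $E_j$ equal one smooth embedded hypersurface of $\R^n$ through $U(\omega_*)$;
\item[(b)] $\omega_*$ is diverse, and the $E_j$ are Borel sets with $|E_j|/r_j^{2n}\to0$.
\end{itemize}
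\end{proposition}

Proposition \ref{propLocal} says only that a small set cannot become nearly certain. This is enough, because along almost every path that ends in a set, the conditional probability of ending there tends to one. Case (a) therefore shows that the terminal distribution gives no mass to hypersurfaces, which disposes of the optima that are not diverse. Case (b) is then applied twice: to a null set, and to the complement of a set of positive measure near one of its density points.

\begin{theorem}[Stochastic Second Welfare Theorem]\label{thmMain}
Let Assumption \ref{ass}(a)--(b) hold. Suppose that $\min\{H,L\}=2$, or that utilities are analytic and the economy is diverse. Then, for every Borel set $E\subset\cC$,
\[
\PP_{\omega_0}(\omega_\infty\in E)>0\iff|U(E)|>0.
\]
Equivalently, the final allocation has a density with respect to surface measure on the contract set, and this density is positive almost everywhere.
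\end{theorem}

In particular, every confidence region with a positive level has positive measure, and a region with level one must contain almost all of the contract set. A countable set, such as the set of Walrasian allocations of a regular economy, has probability zero. The theorem also identifies the lotteries over optima that can be decentralized by reweighting the auctioneer's draws.

\begin{corollary}\label{corLotteries}
Under the assumptions of Theorem \ref{thmMain}:

(i) all pairs of densities that satisfy Assumption \ref{ass}(b) lead to mutually absolutely continuous terminal distributions;

(ii) a probability measure on $\cC$ is the law of $\omega_\infty$ under some law on trade paths that is absolutely continuous with respect to $\PP_{\omega_0}$ if, and only if, it has a density with respect to surface measure.
\end{corollary}

The reweighted process in (ii) still starts at $\omega_0$ and consists of voluntary trades at common prices. In general, it is no longer a common density process.

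\section{Concluding remarks}\label{sec6}

For the economies covered by Theorem \ref{thmMain}, Edgeworth's contract set is the exact prediction of stochastic non-tâtonnement trade, up to null sets. No part of it with positive measure can be excluded, and no part with measure zero is singled out.

Two limitations remain. The first concerns economies with $H,L\geq3$. I have not proved the theorem for utilities that are only smooth, nor for analytic economies that are not diverse, such as those with identical homothetic preferences. In the latter, the process still converges, approaches every strictly individually rational optimum with positive probability in the sense of Lemma \ref{lemAccess}, and gives no mass to hypersurfaces. What is missing is control of the thickness.

The second concerns the auctioneer. The proofs use positive and locally Lipschitz densities, so they cover neither merely integrable densities nor trade at maximum speed. It would be interesting to know whether an irregular price density can produce a singular outcome.

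\appendix
\section*{Appendix}\label{appx}

I use a standard consequence of the condition on the Hessian. On any compact convex subset of $\R^L_{++}$, the function $\tilde u^h=-\exp(-Nu^h)$ is strongly concave for large $N$, and its increments are comparable to those of $u^h$. Hausdorff measure of dimension $\kappa$ is denoted by $\cH^\kappa$, and $e_h$ is the $h$-th unit vector.

\begin{proof}[Proof of Lemma \ref{lemGeometry}]
(i) Given $\omega\in\cD$, maximize the utility of household $H$ over the compact set $\cD(\omega)$. At a maximizer, each household $h\leq n$ has utility exactly $u^h(\omega^h)$, since otherwise it could pass some goods to $H$. All maximizers thus have the same utilities, so none is Pareto dominated. Hence $U(\cC)=U(\cD)$, which is connected because $\cD$ is convex.

Two optima with the same $U$ also give the same utility to $H$. If they were distinct, their midpoint would dominate them. So $U$ is a homeomorphism of the compact set $\cC$ onto $U(\cD)$.

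Let $\dot\omega$ be tangent to $\cX$ at an optimum with price $q$, and suppose that $\dot U=0$ and $\dot y=0$. Then $(q,1)\cdot\dot\omega^h=0$ for $h\leq n$, and hence for $h=H$. All utilities are therefore stationary, and all $\dot q^h$ equal a common vector $\dot q$. Since $\omega^h$ is the Hicksian demand at $q^h$ and $u^h(\omega^h)$, the first $d$ coordinates of $\dot\omega^h$ are $-K_h\dot q$. Summing over $h$ gives $\dot q=0$, so $\dot\omega=0$. As $\dim\cX=n+nd$, the Inverse Function Theorem applies.

(ii) Strong concavity of $\tilde u^h$ gives
\[
(q^h(\omega),1)\cdot(\omega'^h-\omega^h)\geq c|\omega'^h-\omega^h|^2+c\bigl(u^h(\omega'^h)-u^h(\omega^h)\bigr).
\]
Since $\sum_h(\omega'^h-\omega^h)=0$, the left-hand sides add up to at most $Cr(\omega)|\omega'-\omega|$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemWeights}]
Let $\cQ\subset\R^d_{++}$ be a compact box whose interior contains $q^h(\omega)$ for all $h$ and all $\omega\in\cD$. Suppressing $\omega$, put $\gamma_h(q)=u^h(\omega^h+z^h(q))$, and let $\beta_h(q)$ be the marginal utility of good $L$ at the demanded bundle. Roy's identity and the Slutsky equation give
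\begin{equation}\label{eqSlutsky}
\nabla\gamma_h=-\beta_h\bar z^h,\qquad D_q\bar z^h=-K-b(\bar z^h)^T,
\end{equation}
where $K$ and $b$ are the Slutsky matrix and the vector of wealth effects at that bundle. Hence $D^2\gamma_h(x,x)\geq c|x|^2-C|x||\bar z^h\cdot x|$ on $\cQ\times\cD$. For large $N$, it follows that $D^2\gamma_h+N\nabla\gamma_h\nabla\gamma_h^T\geq cI$. Therefore
\[
g_h(q)=\frac{\exp\bigl(N(\gamma_h(q)-\gamma_h(q^h))\bigr)}{N\beta_h(q^h)}
\]
is strongly convex on $\cQ$, uniformly in $\omega$, with its minimum at $q^h$. We have $\nabla g_h=-\mu_h\bar z^h$, where $\mu_h=N\beta_hg_h$ is positive and $\mu_h(q^h)=1$. The equation $Z(q)a=0$ says that $q$ is a critical point of $\sum_ha_hg_h$.

Every solution lies in the interior of $\cQ$. Indeed, rescale $a$ so that the largest of the speeds $s_h=a_h\mu_h(q)$ is one. By Walras' law and quasi-concavity, $(\omega^h+s_hz^h)_h$ belongs to $\cD$. At this allocation, a household with speed one has marginal rates of substitution $q$.

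Strong convexity now gives uniqueness. The set of $\lambda\in\Delta$ for which a solution exists is closed by compactness, is open by the Implicit Function Theorem, and contains the vertices. It is thus all of $\Delta$. The same theorem gives the regularity in (i), and gives (ii) with $B=\sum_ha_hD^2g_h$.

Strong convexity also gives $|\bar z^h|\asymp|q-q^h|$, and Walras' law gives $|z^h|\asymp|\bar z^h|$. The gradient of $\sum_i\lambda_ig_i$ at $q^h$ is $O(r(\omega))$, so $|q(\lambda,\omega)-q^h|\leq Cr(\omega)$. The triangle inequality completes (iii). Finally, the function $s\mapsto\tilde u^h(\omega^h+sz^h)$ on $[0,1]$ has zero derivative at $s=1$, and minus its second derivative is $\asymp|z^h|^2$. This gives (iv).
\end{proof}

The next inequality is of a known type (cf.\ Roytwarf and Yomdin 1997). I include a proof because uniformity in the parameter is essential.

\begin{lemma}\label{lemRemez}
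Let $X$ be a compact convex set with nonempty interior, let $W$ be compact, and let $\varphi$ be real analytic near $X\times W$. There are $C,\alpha>0$ such that, for all $w\in W$ and $\eps>0$,
\[
\bigl|\{x\in X\mid|\varphi(x,w)|<\eps\max\nolimits_X|\varphi(\cdot,w)|\}\bigr|\leq C\eps^\alpha.
\]
\end{lemma}

\begin{proof}
The ring of analytic germs at a point is Noetherian. Near each point of $X\times W$ there is therefore an $m$ such that the $x$-derivatives of $\varphi$ of order $m+1$ are combinations, with analytic coefficients, of those of order at most $m$. By differentiation, the same holds there for every larger $m$. By compactness, for a single $m\geq1$ the vector $\Psi$ of all $x$-derivatives of order at most $m$ satisfies $|D_x\Psi|\leq C|\Psi|$ on $X\times W$. Gronwall's inequality along segments gives $\max_X|\Psi(\cdot,w)|\leq C\min_X|\Psi(\cdot,w)|$.

We may assume that $\varphi(\cdot,w)\not\equiv0$, and it suffices to bound $|\{|f|<\eps\}|$ for $f=\varphi(\cdot,w)/\max_X|\Psi(\cdot,w)|$. The derivatives of $f$ up to order $m+1$ are bounded by $C$. At each point, some directional derivative of some order $i\leq m$ has modulus at least $c$, and this persists in $X$ on a ball of fixed radius. If $i=0$, this ball misses $\{|f|<\eps\}$ for small $\eps$. Otherwise, apply on each line in that direction the elementary fact that $|g^{(i)}|\geq c$ on an interval implies $|\{|g|<\eps\}|\leq C\eps^{1/i}$ (e.g., Carbery, Christ and Wright 1999). Fubini's theorem and a bounded cover of $X$ finish the proof.
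\end{proof}

\begin{proof}[Proof of Proposition \ref{propLaw}]
Fix $\omega\in\cD\setminus\cC$ and suppress it. The sets $\cT$ and $q(\Delta)$ differ at most by the points $q^1,\ldots,q^H$. Let $\kappa$ be the largest rank of $Z$ on $q(\Delta)$. Then $1\leq\kappa\leq k$, because $r>0$ and $Z(q(\lambda))\lambda=0$. Write $\Gamma(q)=\Gamma_\kappa(Z(q))$, and let $\Gamma^*>0$ be its maximum on $q(\Delta)$. Uniformly in $\omega$,
\begin{equation}\label{eqSublevel}
|\{\lambda\in\Delta\mid\Gamma(q(\lambda))<\eps\Gamma^*\}|\leq C\eps^\alpha.
\end{equation}
If $k=1$, this holds because $\Gamma\asymp r$. Otherwise, it follows from Lemma \ref{lemRemez} applied to the finitely many analytic functions $\Gamma_i(Z(q(\lambda,\omega),\omega))^2$, $i\leq k$.

\textit{Step 1: prices.} For $I\subset\{1,\ldots,H\}$ with $\kappa+1$ elements, let $\Delta_I$ be the corresponding face of $\Delta$, and let $Z_I$ consist of the corresponding columns. By Carathéodory's theorem, the sets $q(\Delta_I)$ cover $q(\Delta)$. By Lemma \ref{lemWeights}(ii), the Jacobian of $q$ on $\Delta_I$ is at most $C\Gamma_\kappa(Z_I)\leq C\Gamma^*$.

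Call a price \textit{$\eps$-central} if it equals $q(\lambda)$ for some $I$ and some $\lambda\in\Delta_I$ with $\min_{h\in I}\lambda_h\geq\eps$ and $\Gamma_\kappa(Z_I)\geq\eps\Gamma^*$. By the area formula, $\cH^\kappa(\cT)\leq C\Gamma^*$, and the prices that are not $\eps$-central have $\cH^\kappa$-measure at most $C\eps\Gamma^*$. In particular, almost every price is $\eps$-central for some $\eps$, and $Z$ has rank $\kappa$ there.

Let $J(a)=\Gamma_\kappa(D_aq)\asymp|a|^{-\kappa}\Gamma(q(a))$. The coarea formula (Federer 1969, Theorem 3.2.22) gives, for Borel $\varphi\geq0$,
\begin{equation}\label{eqCoarea}
\int_{\R^H_+}\varphi J\,da=\int_{\cT}\int_{\R^H_+\cap\ker Z(q)}\varphi\,d\cH^{H-\kappa}\,d\cH^\kappa(q).
\end{equation}
For the indicator of the unit ball, the left side is at least $c\Gamma^*$ by (\ref{eqSublevel}), and the right side is at most $C\cH^\kappa(\cT)$. Thus $\cT$ has dimension $\kappa$, and
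\[
N_q:=\int_\cT\psi_q\,d\cH^\kappa\asymp\Gamma^*.
\]
The drawn price is therefore $\eps$-central with probability at least $1-C\eps$.

\textit{Step 2: speeds.} Given $q$, speeds and weights are related by an invertible linear map. The weights are thus drawn, with density proportional to $\psi_s(s)$, from the polytope
\[
P(q)=\ker Z(q)\cap\prod_h[0,1/\mu_h(q)].
\]
Let $q=q(\lambda)$ be $\eps$-central. By Cramer's rule, each column $h\notin I$ of $Z$ is a combination of the columns $i\in I$ with coefficients $|b_{hi}|\leq C/\eps$. Consider the vector $\lambda+c\eps^2\sum_{h\notin I}(e_h-\sum_{i\in I}b_{hi}e_i)$. A fixed multiple of it is a point $\bar a\in P(q)$ whose coordinates are at least $c\eps^2$ and whose speeds are at most $1/2$. In particular, $P(q)$ has dimension $H-\kappa$.

The subset $\eps\bar a+(1-\eps)P(q)$ has relative volume at least $1-H\eps$. Its points have coordinates at least $c\eps^3$ and speeds at most $1-\eps/2$. Call $a$ \textit{$\eps$-regular} if $a_h\geq\eps$ and $s_h\leq1-\eps$ for all $h$, and $\Gamma(q(a))\geq\eps\Gamma^*$. We have shown that
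\begin{equation}\label{eqRegular}
Q_\omega(a\text{ is not $\eps$-regular})\leq C\eps^{1/3}.
\end{equation}

\textit{Step 3: bounds.} By (\ref{eqCoarea}), $Q_\omega$ has on $\cA(\omega)$ the density
\begin{equation}\label{eqDensity}
f_\omega(a)=\frac{\psi_q(q(a))\,\psi_s(s(a))\,J(a)}{N_q\,N_s(q(a))},\qquad N_s(q)=\int_{P(q)}\psi_s(s(a'))\,d\cH^{H-\kappa}(a').
\end{equation}
Since $N_s\leq C$ where $J>0$, we have $f_\omega(a)\geq c\Gamma(q(a))/\Gamma^*$ almost everywhere. With (\ref{eqSublevel}), this gives $Q_\omega(E)\geq c\eps(|E|-C\eps^\alpha)$. At an $\eps$-regular point, $N_s\geq c\eps^{H-\kappa}$, so $f_\omega\leq C\eps^{-H}$. Hence $Q_\omega(E)\leq C\eps^{1/3}+C\eps^{-H}|E|$. Suitable choices of $\eps$ give both bounds for $m=1$.

Speeds are homogeneous of degree one in $a$, so almost every admissible $a$ has all its speeds in $(0,1)$. Slightly scaling up such an $a$ gives a Pareto improvement on $F_a(\omega)$, which is therefore not optimal.

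The bounds for general $m$ follow by induction, using the sections of $E$ at fixed $a_1$. For the lower bound, the sections of measure at least $c|E|$ correspond to a set of $a_1$ of measure at least $c|E|$. For the upper bound, the sections of measure above $|E|^{1/2}$ correspond to a set of $a_1$ of measure at most $|E|^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propConvergence}]
Let $W(\omega)$ be the largest increase in $\sum_hu^h$ that can be attained in $\cD(\omega)$. By Lemma \ref{lemGeometry}, $W\leq Cr^2$. Each trade reduces $W$ by at least the realized increase in $\sum_hu^h$.

Fix $c_0>0$ such that all weights in $[c_0,2c_0]^H$ are admissible throughout $\cD$. By Proposition \ref{propLaw}, such weights are drawn with probability at least $c$. By Lemma \ref{lemWeights}(iii)--(iv), they raise $\sum_hu^h$ by at least $cr^2$. Hence $W\asymp r^2$ and $\EE_\omega W(\omega_1)\leq(1-c)W(\omega)$. Iteration and Jensen's inequality give the stated bound, so $r(\omega_t)\to0$ almost surely. All allocations after time $t$ lie in $\cD(\omega_t)$, so the sequence is Cauchy by Lemma \ref{lemGeometry}(ii).
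\end{proof}

\begin{proof}[Proof of Lemma \ref{lemAccess}]
Call $u^h(\omega_*^h)-u^h(\omega^h)$ the gap of household $h$. If no gap is positive, then $\omega\in\cD(\omega_*)=\{\omega_*\}$. By compactness, the largest gap is at least some $\gamma>0$ on $\{\omega\in\cD\mid r(\omega)\geq\eta\}$.

Build a path from $\omega_0$ as follows. While $r\geq\eta$, choose a household $i$ with the largest gap, and a partner $j$ with $|q^i-q^j|\geq c\eta$. Use the weights $c_0(e_j+\eps e_i)$, where $c_0$ is fixed so that speeds are at most $1/2$, and $\eps$ is small. The price is then within $C\eps$ of $q^j$. By Lemma \ref{lemWeights}(iv), $i$ gains between $c\eps\eta^2$ and $C\eps$, while $j$ gains at most $C\eps^2$.

The path therefore stops after at most $C/(\eps\eta^2)$ trades, and each household gains in total at most $C\eps/\eta^2$ as a partner. Immediately after a trade in which it is chosen as $i$, its gap is at least $\gamma-C\eps$. All initial gaps are positive, so all gaps remain positive if $\eps$ is small enough.

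The final allocation thus has the two required properties. These are open conditions, so they hold for a set of admissible sequences of positive measure. Proposition \ref{propLaw} concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemLinear}]
(i) Write $r=|y|$ and $q=q(a,\omega)$. We have $q-q^h=O(r)$ and $\mu_h=1+O(r)$. By (\ref{eqSlutsky}), $\bar z^h=K_h(q^h-q)+O(r^2)$. If $\xi\in V$ corresponds to $y$, the equation $Za=0$ therefore gives $q^h-q=\xi^h-\hat q+O(r^2)$.

Along the segment $\omega^h+sz^h$, the marginal rates of substitution equal $q^h$ at $s=0$ and $q$ at $s=1$, and their second derivative in $s$ is $O(r^2)$. So they equal $q^h+s(q-q^h)+O(r^2)$. Since $(q,1)\cdot z^h=0$, the derivative of utility along the segment is $\beta_h(1-s)|q^h-q|_h^2+O(r^3)$. Integrating up to $s_h=a_h(1+O(r))$ gives (i).

(ii) Since $\sum_ha_hK_h(\xi^h-\hat q)=0$, the map $R(a)$ takes values in $V$, and
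\[
\langle R(a)\xi,\xi'\rangle=\sum_ha_h(\xi^h-\hat q(a,\xi))\cdot K_h(\xi'^h-\hat q(a,\xi')).
\]
This form is symmetric. Moreover, $\langle R(a)\xi,\xi\rangle=\min_x\sum_ha_h|\xi^h-x|_h^2$ lies between $0$ and $\max_ha_h\|\xi\|^2$.

(iii) The identity follows by expanding the square, and $\sum_hw^h=0$ by the definition of $\hat q$. Suppose that $\sum_h\gamma_hw^h(a,\xi)=0$ for all $a\in\R^H_{++}$. By continuity, $(\gamma_i-\gamma_j)w^i(e_i+te_j,\xi)=0$ for all $i\neq j$ and $t>0$.

Let $x=\xi^j-\xi^i\neq0$. In coordinates in which the quadratic forms $K_i$ and $K_j$ are $I$ and $\operatorname{diag}(b_1,\ldots,b_d)$,
\[
w^i(e_i+te_j,\xi)=\sum_l\Bigl[\xi^i_lx_l\frac{tb_l}{1+tb_l}+x_l^2\Bigl(\frac{tb_l}{1+tb_l}\Bigr)^2\Bigr].
\]
This rational function of $t$ has a double pole at $-1/b_l$ whenever $x_l\neq0$, so it is not identically zero. Thus $\gamma_i=\gamma_j$ whenever $\xi^i\neq\xi^j$. The components of a nonzero $\xi\in V$ are not all equal, so all $\gamma_h$ coincide.
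\end{proof}

The following consequence of (i) is used in the proofs of Lemmas \ref{lemThick} and \ref{lemSteering}. Let $\tilde\omega_j\to\omega_*$, with $r_j=r(\tilde\omega_j)>0$ and $y(\tilde\omega_j)/r_j\to\xi_0$. For fixed $m$ and $a_i=\sigma_i\lambda_i$, put $\omega'_j=F_{a_m}\circ\cdots\circ F_{a_1}(\tilde\omega_j)$ and $\xi_i=A(a_i)\xi_{i-1}$. Then
\begin{equation}\label{eqRescale}
\frac{y(\omega_j')}{r_j}\to\xi_m,\qquad\frac{U(\omega'_j)-U(\tilde\omega_j)}{r_j^2}\to\sum_{i=1}^mG(a_i,\xi_{i-1}),
\end{equation}
in the $C^2$ norm on compact sets of parameters $(\sigma_i,\lambda_i)$. Indeed, the composite map is jointly smooth, and the two numerators vanish on $\{y=0\}$ to first and second order, so Taylor's formula with integral remainder applies. Similarly, the columns of $Z(q(\lambda,\omega'_j),\omega'_j)/r_j$ converge uniformly to $K_h(\xi_m^h-\hat q(\lambda,\xi_m))$.

\begin{proof}[Proof of Lemma \ref{lemContinuity}]
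We may assume that $\eps$ is small. Write $r=r(\omega)$, and use primes for the objects attached to $\omega'$. For given weights, the prices, the multipliers $\mu_h$ and the matrices $Z$ at the two allocations differ by $O(\eps^4r)$. The entries of $Z$ are $O(r)$, so its $k\times k$ minors change by $O(\eps^4r^k)$. Since $\tau(\omega)\geq\eps$, both allocations have $\kappa=k$, and their values of $\Gamma^*$ are at least $\eps r^k/2$ and have ratio $1+O(\eps^3)$.

Let $a$ be $\eps$-regular for one of the two allocations. It is then $\eps/2$-regular for both. The matrices $|a|D_aq$ have entries $O(r)$ and differ by $O(\eps^4r)$, while $|a|^kJ(a)\geq c\eps^2r^k$. Hence $J'(a)/J(a)=1+O(\eps^2)$.

The matrices $Z$ and $Z'$ have rank $k$, and their nonzero singular values are at least $c\eps^2r$. The orthogonal projection $\operatorname{pr}$ onto $\ker Z'$ therefore satisfies $|\operatorname{pr}x-x|\leq C\eps^2|x|$ on $\ker Z$. Both kernels contain $a$. Let $P$ and $P'$ be the two polytopes through $a$, and consider
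\[
x\mapsto a+(1-C_1\eps)\operatorname{pr}(x-a),\qquad x\in P.
\]
The point $a+(1-C_1\eps)(x-a)$ is at distance at least $cC_1\eps^2$ from the faces of the box $\prod_h[0,1/\mu_h]$. The projection moves it by $O(\eps^2)$, and the faces move by $O(\eps^4)$. For a large constant $C_1$, the map thus sends $P$ injectively into $P'$. It moves points by $O(\eps)$ and has Jacobian $1-O(\eps)$. As $\psi_s$ is positive and Lipschitz, $N'_s\geq(1-C\eps)N_s$. The same holds with the two allocations interchanged.

By (\ref{eqDensity}), the functions $N_qf_\omega$ and $N'_qf_{\omega'}$ have ratio $1+O(\eps)$ on the set of all such $a$. By (\ref{eqRegular}), this set has probability at least $1-C\eps^{1/3}$ under both laws. Integrating over it gives $N'_q/N_q=1+O(\eps^{1/3})$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemThick}]
If $k=1$, every nonzero $\xi$ is thick and $\tau\asymp1$, so both claims hold. Assume that $H,L\geq3$, so that utilities are analytic. Let $\mathfrak g$ be the Lie algebra generated by the operators $R(a)$. It is closed under adjoints. The first three steps show that $\mathfrak g=\mathfrak{gl}(V)$.

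For $x\in\R^d$, let $\iota_{ij}x\in V$ have components $K_i^{-1}x$ at $i$, $-K_j^{-1}x$ at $j$, and zero elsewhere. Direct calculation gives
\begin{equation}\label{eqPair}
R(e_i+te_j)\xi=\iota_{ij}\bigl(K_i^{-1}+t^{-1}K_j^{-1}\bigr)^{-1}(\xi^i-\xi^j),\qquad t>0.
\end{equation}

\textit{Step 1: $\mathfrak g$ contains an orthogonal projection of rank one.} Take coordinates in which the forms $K_1$ and $K_2$ are $I$ and $\operatorname{diag}(b_1,\ldots,b_d)$. Then
\[
\langle R(e_1+te_2)\xi,\xi\rangle=\sum_l\frac{tb_l}{1+tb_l}(\xi^1_l-\xi^2_l)^2.
\]
The $b_l$ are distinct, so the coefficients are linearly independent functions of $t$. The span of these operators thus contains the self-adjoint operator with quadratic form $(\xi^1_1-\xi^2_1)^2$, which has rank one.

\textit{Step 2: $\mathfrak g$ acts irreducibly.} Let $E\subset V$ be an invariant subspace. Put $W_{ij}=\{\xi^i-\xi^j\mid\xi\in E\}$ and $X_{ij}=\{x\mid\iota_{ij}x\in E\}$; both are symmetric in $i$ and $j$. Letting $t\to\infty$ in (\ref{eqPair}) gives $K_iW_{ij}\subset X_{ij}$. Also, $(K_i^{-1}+K_j^{-1})X_{ij}\subset W_{ij}$. Comparing dimensions, $X_{ij}=K_iW_{ij}=K_jW_{ij}$.

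For $l\notin\{i,j\}$, components $i$ and $l$ of $\iota_{ij}x$ differ by $K_i^{-1}x$, so $W_{ij}\subset W_{il}$. All the $W_{ij}$ therefore equal one subspace $W$, which is invariant under every $K_1^{-1}K_h$. By diversity, $W=\{0\}$ or $W=\R^d$. In the first case, $E=\{0\}$. In the second, $E$ contains the ranges of all the $\iota_{ij}$, which span $V$.

\textit{Step 3: $\mathfrak g=\mathfrak{gl}(V)$.} This is a standard argument. Let $E$ be a maximal subspace with $\mathfrak{gl}(E)\subset\mathfrak g$, where operators on $E$ are extended by zero on $E^\perp$. By Step 1, $E\neq\{0\}$. If $E\neq V$, Step 2 gives $X\in\mathfrak g$ and a unit vector $e\in E$ with $Xe\notin E$. Let $P=ee^*$. The operator $(I-P)XP$ is an eigencomponent of $X$ for the commutator with $P$, so it lies in $\mathfrak g$. Subtracting an element of $\mathfrak{gl}(E)$, we obtain $fe^*\in\mathfrak g$ for some nonzero $f\perp E$. This operator, its adjoint and $\mathfrak{gl}(E)$ generate $\mathfrak{gl}(E\oplus\R f)$, contradicting maximality.

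\textit{Step 4: proof of (i).} Let $\cN$ be the set of vectors that no product as in (i) makes thick. It is a common zero set of homogeneous polynomials. By continuity, it is mapped into itself by $I-\sigma R(\lambda)$ for all $\sigma\in[0,1]$ and $\lambda\in\Delta$. The same then holds for $\exp(-tR(\lambda))$ when $t\geq0$, and for all real $t$ by analyticity.

The closed group of linear automorphisms of $V$ that preserve $\cN$ thus has a Lie algebra containing $\mathfrak g=\mathfrak{gl}(V)$. Since also $\cN=-\cN$, either $\cN=\{0\}$ or $\cN=V$. The latter is impossible: if the vectors $K_h(\xi^h-\xi^H)$, $h\leq n$, have rank $k$, then $\lambda=e_H$ shows that $\xi$ is thick.

\textit{Step 5: proof of (ii).} Thickness is an open condition and the unit sphere of $V$ is compact, so products of length at most some $m_0\geq1$ suffice in (i). For $m\leq m_0$, define
\[
\varphi_m=\Gamma_k\bigl(Z(q(\lambda,\omega'),\omega')\bigr)^2,\qquad\omega'=F_{\sigma_m\lambda_m}\circ\cdots\circ F_{\sigma_1\lambda_1}(\omega).
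\]
This function is analytic for $\sigma_i\in[0,2H]$, $\lambda_i,\lambda\in\Delta$, and $\omega$ in a small compact neighborhood of $\omega_*$. There, these ranges include all admissible sequences. Let $\varphi^*_m(\omega)$ be its maximum over all the variables other than $\omega$.

Taking all $\sigma_i=0$ shows that $\varphi_m^*(\omega)\geq\tau(\omega)^2r(\omega)^{2k}$. Moreover, $\varphi^*_{m_0}(\omega)\geq c\,r(\omega)^{2k}$ near $\omega_*$. Otherwise, there would be a sequence tending to $\omega_*$ along which $y/r$ converges and $\varphi^*_{m_0}/r^{2k}\to0$. This contradicts (i) and the remark after (\ref{eqRescale}), shorter products being padded with $\sigma_i=0$.

By Lemma \ref{lemRemez} and Fubini's theorem, the sequences of weights for which $\max_\lambda\varphi_m<\eps^2\varphi^*_m(\omega)$ have measure at most $C\eps^\alpha$. By Proposition \ref{propLaw}, their probability has a bound of the same form. Since $r(\omega_m)\leq Cr(\omega)$, we obtain
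\[
\PP_\omega(\tau(\omega_m)<\eps\tau(\omega))\leq C\eps^\alpha\quad(m\leq m_0),\qquad\PP_\omega(\tau(\omega_{m_0})<\eps)\leq C\eps^\alpha.
\]
For $t>m_0$, apply the second bound from time $t-m_0$ and use $\tau(\omega)\leq C$. This is legitimate because, by Lemma \ref{lemGeometry}(ii), a path that starts close enough to $\omega_*$ never leaves the neighborhood.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemSteering}]
I first choose the weights for the limit maps in (\ref{eqRescale}). If $\omega_*$ is diverse, begin with weights that make $\lim_jy(\tilde\omega_j)/r_j$ thick, as in Lemma \ref{lemThick}(i). Otherwise, omit this stage. Call the resulting nonzero vector $\xi_0$.

By Lemma \ref{lemLinear}(iii), there are $\lambda_1,\ldots,\lambda_n$ in the interior of $\Delta$ such that the matrix $(\beta_hw^h(\lambda_i,\xi_0))_{h,i\leq n}$ is invertible. Continue with the weights $v_1\lambda_1,\ldots,v_n\lambda_n$, which produce vectors $\xi_1,\ldots,\xi_n$. End with the weights $(1-\eta)(1,\ldots,1)$, for which $\hat q=0$, $w=0$ and $A=\eta I$.

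The final vector is $\eta\xi_n$. By the identity in Lemma \ref{lemLinear}(iii), the total rescaled gain of household $h$ is
\[
\beta_h\Bigl[\sum_{i=1}^nv_iw^h(\lambda_i,\xi_{i-1})-\tfrac12\eta^2|\xi_n^h|_h^2\Bigr],
\]
up to a term that does not depend on $(v,\eta)$. At $v=0$ and $\eta=0$, its derivative in $v$ is the invertible matrix above, and $\xi_n=\xi_0$.

Take $\Xi=[v_0,2v_0]^n$, with $v_0>0$ small. On $\Xi$, and for all small $\eta$, this derivative has a bounded inverse, and $\xi_n$ is nonzero, and thick if $\xi_0$ is. Choose $M$ so that the limit maps satisfy the rescaled bounds (S1) with $M/2$ for all small $\eta$.

Given $\eps$, fix $\eta>0$ so small that the final dispersion in the limit is below $\eps/2$. Let $\pi$ collect the initial weights, the $\lambda_i$ and the last weights, and let it range over a small ball $\Pi$ around the values just chosen. All the properties persist on $\Xi\times\Pi$, because they are open and $\Xi$ is compact. By (\ref{eqRescale}) and the remark after it, (S1)--(S3) hold for large $j$. The sequences are admissible for large $j$, since they lie in a compact subset of $(0,1)^{mH}$ and $\mu_h\to1$.
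\end{proof}

\begin{proof}[Proof of Lemma \ref{lemSmoothing}]
Take $j$ large, and write $\bar r=r_j$ and $\Phi=\Phi_j$. Constants below do not depend on $j$ or on the scale $\rho$. All allocations considered stay in a small neighborhood of $\omega_*$, where admissible weights lie in $[0,2]^H$.

At the point $(U,y)$, measure a tangent vector by $(|\dot U|^2+\|\dot y\|^2)^{1/2}$, with the norm of $V$ computed at the optimum $(U,0)$. This is a smooth Riemannian metric. By Lemma \ref{lemLinear}, $DF_a(U,0)=\operatorname{diag}(I,A(a))$ has norm at most one. Hence, for $a\in[0,2]^H$,
\begin{equation}\label{eqNonexpansion}
|DF_a(\omega)|\leq1+C_0r(\omega),\qquad|D(U\circ F_a-U)(\omega)|\leq C_0r(\omega),\qquad|D^2F_a(\omega)|\leq C_0,
\end{equation}
where $C_0$ does not depend on $M$.

\textit{Step 1: a weighted terminal distribution.} Let $\ell\in(0,1)$ be a constant, fixed in Step 2 as a function of $M$. Attach to each path the number
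\[
\chi=\max\Bigl\{0,\ 1-\frac{1}{\ell\bar r}\sum_{t\geq0}r(\omega_t)\Bigr\}.
\]
By Proposition \ref{propConvergence} and (S2), $\EE_{\Phi(v)}\chi\geq1-C\eps/\ell$. Fix $\eps$ so that this is at least $1/2$. Define a measure $\hat\nu$ on $\R^n$ by
\[
\int\varphi\,d\hat\nu=\frac1{|\Xi|}\int_\Xi\EE_{\Phi(v)}\bigl[\chi\,\varphi(U(\omega_\infty)/\bar r^2)\bigr]\,dv.
\]
Steps 2--4 show that, for all small $\rho$,
\begin{equation}\label{eqShift}
\Bigl|\int\bigl(\varphi(x+x_0)-\varphi(x)\bigr)\,d\hat\nu(x)\Bigr|\leq C\rho^\alpha
\end{equation}
whenever $|x_0|\leq\rho$, $|\varphi|\leq1$ and $\varphi$ has Lipschitz constant at most $1/\rho$.

\textit{Step 2: repeating the same weights from nearby points.} Divide $\Xi$ into equal cubes of side $\delta\asymp\rho^{4/5}$. Fix one of them, $\Xi'$, with center $v'$. Run a \textit{reference process} $\omega_t$ from $\Phi(v')$, with weights $a_t$. By Proposition \ref{propConvergence}, there is an integer $m\asymp\log(1/\rho)$ such that $\PP(r(\omega_m)>\rho^{3/5}\bar r)\leq\rho$. Let $T$ be the first time $t$ at which
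\begin{equation}\label{eqStop}
r(\omega_t)\leq\rho^{3/5}\bar r,\qquad\text{or}\qquad\sum_{i\leq t}r(\omega_i)>2\ell\bar r,\qquad\text{or}\qquad t=m.
\end{equation}
For $v\in\Xi'$ and $t\leq T$, put $\Phi^t(v)=F_{a_t}\circ\cdots\circ F_{a_1}(\Phi(v))$. I claim that
\begin{equation}\label{eqShadow}
\sum_{i<t}r(\Phi^i(v))\leq3\ell\bar r,\qquad|D\Phi^t(v)|\leq C_1M\bar r,\qquad|\Phi^t(v)-\omega_t|\leq C\delta\bar r,
\end{equation}
with $C_1$ independent of $M$ and $\ell$. The proof is by induction on $t$. The third bound at earlier times and the definition of $T$ bound the sum by $2\ell\bar r+Cm\delta\bar r$, which is at most $3\ell\bar r$ for small $\rho$. The chain rule and (\ref{eqNonexpansion}) then give the second bound, since the product of the factors $1+C_0r(\Phi^i(v))$ is at most $\exp(3C_0\ell\bar r)$. Integration from $v'$ gives the third.

Differentiating twice gives
\[
|D^2\Phi^{t+1}|\leq\bigl(1+C_0r(\Phi^t)\bigr)|D^2\Phi^t|+C_0|D\Phi^t|^2,
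\]
so that $|D^2\Phi^t|\leq Cm\bar r$ for $t\leq T$. Now sum the increments of $U$, using (\ref{eqNonexpansion}) and (\ref{eqShadow}). We get
\[
|D(U\circ\Phi^T)-D(U\circ\Phi)|\leq3C_0C_1M\ell\,\bar r^2,\qquad|D^2(U\circ\Phi^T)|\leq Cm\bar r^2.
\]
Fix $\ell$ so that $3C_0C_1M\ell\leq1/(2M)$. Let $\Lambda$ be the first-order Taylor polynomial of $U\circ\Phi^T/\bar r^2$ at $v'$. This affine map depends only on the reference path. By (S1), its linear part has an inverse of norm at most $2M$. Also, on $\Xi'$,
\begin{equation}\label{eqAffine}
|U(\Phi^T(v))/\bar r^2-\Lambda(v)|\leq Cm\delta^2\leq C\rho^{6/5}.
\end{equation}

\textit{Step 3: the draws agree until $T$ with high probability.} Fix $v\in\Xi'$. Run a second process $\omega'_t$ from $\Phi(v)$, using at each step a maximal coupling of $Q_{\omega_t}$ and $Q_{\omega'_t}$. While the weights have agreed, $\omega'_t=\Phi^t(v)$. For such $t<T$, (\ref{eqStop}) and (\ref{eqShadow}) give
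\[
|\omega'_t-\omega_t|\leq C_2\rho^{1/5}r(\omega_t).
\]
Put $\eps'=(C_2\rho^{1/5})^{1/4}$. If $\tau(\omega_t)\geq\eps'$, Lemma \ref{lemContinuity} bounds the conditional probability that the next weights differ by $C\rho^{1/60}$. By Lemma \ref{lemThick}(ii) and (S3), $\PP(\tau(\omega_t)<\eps')\leq C\rho^\alpha$. Sum over $t<m$ and decrease $\alpha$ to absorb the logarithm. The weights then agree up to time $T$, except with probability at most $C\rho^\alpha$.

\textit{Step 4: the trades after $T$ are negligible.} Let $\chi$ and $\chi'$ belong to the two paths, and suppose that their weights agree up to $T$. There are three cases.

If the first condition in (\ref{eqStop}) holds at $T$, then $r(\omega'_T)\leq C\rho^{3/5}\bar r$. Lemma \ref{lemGeometry}(ii) and (\ref{eqAffine}) give
\[
|U(\omega'_\infty)/\bar r^2-\Lambda(v)|\leq C\rho^{6/5}.
\]
The values of $\varphi$ at these two points thus differ by at most $C\rho^{1/5}$. The sums that define $\chi$ and $\chi'$ differ by at most $Cm\delta\bar r$ before $T$. By Proposition \ref{propConvergence}, their remaining terms have conditional expectation at most $C\rho^{3/5}\bar r$. So this case contributes at most $C\rho^{3/5}$ to $\EE|\chi-\chi'|$.

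If the second condition holds, both sums exceed $\ell\bar r$, and $\chi=\chi'=0$. The case in which only the third holds has probability at most $\rho$. Altogether,
\[
\bigl|\EE_{\Phi(v)}\bigl[\chi\,\varphi(U(\omega_\infty)/\bar r^2)\bigr]-\EE_{\Phi(v')}\bigl[\chi\,\varphi(\Lambda(v))\bigr]\bigr|\leq C\rho^\alpha,
\]
and the same holds for $\varphi(\cdot+x_0)$.

In the second expectation, $\chi$ and $\Lambda$ do not depend on $v$. Adding $x_0$ to $\Lambda(v)$ amounts to translating $v$ by at most $2M\rho$. This changes the average of $\varphi\circ\Lambda$ over $\Xi'$ by at most $C\rho/\delta\leq C\rho^{1/5}$. Averaging over the cubes proves (\ref{eqShift}).

\textit{Step 5: conclusion.} Let $\eta$ be a smooth probability density supported in the unit ball, and let $\eta_\rho(x)=\rho^{-n}\eta(x/\rho)$. A function bounded by one becomes $C/\rho$-Lipschitz after convolution with $\eta_\rho$ or $\eta_{\rho/2}$. By (\ref{eqShift}) and duality, both $\hat\nu*\eta_\rho$ and $\hat\nu*\eta_{\rho/2}$ are within $C\rho^\alpha$ of $\hat\nu*\eta_\rho*\eta_{\rho/2}$ in $L^1$.

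Summing over dyadic scales, the convolutions converge in $L^1$. Thus $\hat\nu$ has a density, which is within $C\rho^\alpha$ of $\hat\nu*\eta_\rho$. For every Borel set $E$ and every small $\rho$, it follows that
\[
\hat\nu(E)\leq C\rho^\alpha+C\rho^{-n}|E|.
\]
The constants do not depend on $j$, so $\hat\nu(r_j^{-2}E_j)\to0$. Finally, since $\EE_{\Phi(v)}(1-\chi)\leq1/2$, the average in the statement is at most $1/2+\hat\nu(r_j^{-2}E_j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLocal}]
Pass to a subsequence along which $y(\tilde\omega_j)/r_j$ converges, and apply Lemma \ref{lemSteering}. I claim that, for a suitable $\eps$, the average of $\nu_{\Phi_{j,\pi}(v)}(E_j)$ over $\Xi\times\Pi$ has upper limit at most $1/2$.

In case (b), this follows from Lemma \ref{lemSmoothing} for each $\pi$ and from Fatou's lemma.

In case (a), write the hypersurface near $U(\omega_*)$ as $\{\varphi=0\}$, with $\nabla\varphi\neq0$. Put $f=\varphi\circ U\circ\Phi_{j,\pi}/r_j^2$. By (S1), $|\nabla f|\geq c$ and $|D^2f|\leq C$ on $\Xi$ for large $j$, with constants independent of $\eps$. By (S2) and Lemma \ref{lemGeometry}(ii), the process started at $\Phi_{j,\pi}(v)$ can end on the hypersurface only if $|f(v)|\leq C\eps^2$. On each subcube of a fixed small size, some partial derivative of $f$ is bounded away from zero. These $v$ therefore have measure at most $C\eps^2$, which is below $|\Xi|/2$ for small $\eps$.

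In both cases, for large $j$ we have $\nu_{\Phi_{j,\pi}(v)}(E_j)\leq3/4$ on at least a quarter of $\Xi\times\Pi$. The corresponding sequences of weights have measure bounded away from zero. By Proposition \ref{propLaw} and the Markov property, $\nu_{\tilde\omega_j}(E_j)\leq1-c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
Write $\nu=\nu_{\omega_0}$. For every Borel set $E\subset\R^n$, the Markov property and Lévy's zero--one law give
\begin{equation}\label{eqLevy}
\nu_{\omega_t}(E)\to1\quad\text{almost surely on }\{U(\omega_\infty)\in E\}.
\end{equation}
Almost every path consists of non-optimal allocations and converges to a point of $\cC$. Proposition \ref{propLocal} can thus be applied to the path itself. Case (a) and (\ref{eqLevy}) show that $\nu$ gives no mass to any smooth embedded hypersurface. This part does not use diversity.

\textit{The limit is almost surely diverse.} We may assume that $H,L\geq3$. At a diverse optimum, choose $d^2$ linearly independent products of the matrices $K_1^{-1}K_h$. Let $f$ be their determinant, as vectors in $\R^{d^2}$, times the discriminant of the characteristic polynomial of $K_1^{-1}K_2$. Then $f$ is analytic on $\cG$ near $\cC$, and every optimum at which $f\neq0$ is diverse.

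Since $\cC$ is connected and $f$ is nonzero at one of its points, $f$ vanishes to infinite order at no point of $\cC$. In each of finitely many charts $U$, its zeros in $\cC$ are therefore covered by the countably many hypersurfaces $\{g=0,\ \nabla g\neq0\}$, where $g$ ranges over $f$ and its partial derivatives of all orders. These have no mass under $\nu$.

\textit{Null sets have probability zero.} Let $|E|=0$. Case (b) of Proposition \ref{propLocal} now gives $\liminf_t\nu_{\omega_t}(E)<1$ almost surely. By (\ref{eqLevy}), $\nu(E)=0$.

\textit{Sets of positive measure have positive probability.} Suppose that $E\subset U(\cC)$ has $|E|>0$ and $\nu(E)=0$. The optima at which some household has exactly its initial utility form a null set. Indeed, by Lemma \ref{lemGeometry}(i) and a renumbering of the households, each utility is part of a local system of coordinates on $\cG$. Hence $E$ contains a Lebesgue density point $U(\omega_*)$ such that every household strictly prefers $\omega_*\in\cC$ to $\omega_0$.

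Since $\nu(E)=0$, almost surely $\nu_{\omega_t}(E)=0$ for all $t$. Lemma \ref{lemAccess} therefore provides allocations $\tilde\omega_j\in\cD\setminus\cC$ with
\[
r_j=r(\tilde\omega_j)\to0,\qquad\omega_*\in\cD(\tilde\omega_j),\qquad\nu_{\tilde\omega_j}(E)=0.
\]
The optima that are not diverse lie on countably many hypersurfaces and so are also Lebesgue null. We may thus take $\omega_*$ to be diverse. By Lemma \ref{lemGeometry}(ii), $\tilde\omega_j\to\omega_*$, and $\nu_{\tilde\omega_j}$ is carried by the ball $B_j$ of radius $Cr_j^2$ around $U(\omega_*)$.

Put $E_j=B_j\setminus E$. Then $\nu_{\tilde\omega_j}(E_j)=1$ for all $j$, while $|E_j|/r_j^{2n}\to0$ because $U(\omega_*)$ is a density point. This contradicts Proposition \ref{propLocal}(b). Since $U$ is a homeomorphism of $\cC$ onto $U(\cC)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corLotteries}]
Part (i) holds because the right side of the equivalence in Theorem \ref{thmMain} does not involve the densities. In (ii), necessity holds because null sets of $\cC$ have probability zero under $\PP_{\omega_0}$. Conversely, by Theorem \ref{thmMain}, a probability measure with a density with respect to surface measure also has a density $g$ with respect to the law of $\omega_\infty$. The law $g(\omega_\infty)\,d\PP_{\omega_0}$ on trade paths then has the required terminal distribution.
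\end{proof}

\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Barnsley, M. F., S. G. Demko, J. H. Elton and J. S. Geronimo (1988). Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. \textit{Annales de l'I.H.P. Probabilités et Statistiques} 24, 367--394.

\item Bennewitz, B. and J. L. Lewis (2004). On weak reverse Hölder inequalities for nondoubling harmonic measures. \textit{Complex Variables} 49, 571--582.

\item Bottazzi, J.-M. (1994). Accessibility of Pareto optima by Walrasian exchange processes. \textit{Journal of Mathematical Economics} 23, 585--603.

\item Carbery, A., M. Christ and J. Wright (1999). Multidimensional van der Corput and sublevel set estimates. \textit{Journal of the American Mathematical Society} 12, 981--1015.

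\item Cassese, D. and P. Pin (2018). Decentralized pure exchange processes on networks. arXiv:1803.08836.

\item Champsaur, P. (1976). Neutrality of planning procedures in an economy with public goods. \textit{Review of Economic Studies} 43, 293--299.

\item Cornet, B. (1983). Neutrality of planning procedures. \textit{Journal of Mathematical Economics} 11, 141--160.

\item Debussche, A. and M. Romito (2014). Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \textit{Probability Theory and Related Fields} 158, 575--596.

\item Dognini, L. L. B. (2025). Stochastic non-tâtonnement processes and the attraction principle. arXiv:2509.17248, version of September 2026.

\item Edgeworth, F. Y. (1881). \textit{Mathematical Psychics}. London: Kegan Paul.

\item Federer, H. (1969). \textit{Geometric Measure Theory}. Berlin: Springer.

\item Fournier, N. and J. Printems (2010). Absolute continuity for some one-dimensional processes. \textit{Bernoulli} 16, 343--360.

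\item Hahn, F. H. (1962). On the stability of pure exchange equilibrium. \textit{International Economic Review} 3, 206--213.

\item Hamada, N., K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto (2020). Topology of Pareto sets of strongly convex problems. \textit{SIAM Journal on Optimization} 30, 2659--2686.

\item Hurwicz, L., R. Radner and S. Reiter (1975). A stochastic decentralized resource allocation process: Parts I and II. \textit{Econometrica} 43, 187--221 and 363--393.

\item Roytwarf, N. and Y. Yomdin (1997). Bernstein classes. \textit{Annales de l'Institut Fourier} 47, 825--858.

\item Schecter, S. (1977). Accessibility of optima in pure exchange economies. \textit{Journal of Mathematical Economics} 4, 197--216.

\item Smale, S. (1976). Exchange processes with price adjustment. \textit{Journal of Mathematical Economics} 3, 211--226.

\item Uzawa, H. (1962). On the stability of Edgeworth's barter process. \textit{International Economic Review} 3, 218--232.

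\end{list}
\endgroup

\end{document}
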